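\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GI}{\mathbb{Z}[\mathrm{j}]}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Joint Sensing and Communication over Broadcast Channels whose Receivers Know Only Their Own States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-receiver broadcast channel (BC) is studied in which the transmitter senses the states through generalized feedback and each receiver knows only its own state. The main case is the Gaussian BC with at least two transmit antennas, single-antenna receivers, and Rayleigh fading that changes independently at every channel use. Its sum-rate pre-log is $1$ without feedback, and is known to be $4/3$ when past states are fed back and both receivers know both states. We show that when each receiver knows only its own state, the pre-log with a radar echo lies strictly between these values. A nonlinear code achieves $8/7$ from a noisy monostatic echo alone. Conversely, no code exceeds $16/13$, whatever the feedback and the number of transmit antennas. For the two-input finite-field counterpart with state feedback, the bounds are $8/7$ and $6/5$. The standard outer bound for BCs with feedback is therefore loose by a constant factor on these channels. The exact pre-logs remain open.
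\end{abstract}

\section{Introduction}

A transmitter with a co-located radar learns about its receivers from the echoes of its own data signal. In a fast-changing environment this knowledge is outdated when it arrives. It may still help communication, because feedback can enlarge the capacity region of a broadcast channel (BC) \cite{dueck}. A model that treats the echo as generalized feedback was introduced in \cite{kck} and extended to BCs in \cite{awk,akwc}, with each receiver knowing its own state. These works find the capacity-distortion region of physically degraded BCs. For other BCs they give an inner bound based on \cite{sw}, and an outer bound that hands the observations of one receiver to the other, as in \cite{elgamal,ol}.

The central non-degraded example is the multi-antenna downlink. Maddah-Ali and Tse \cite{mat} showed that outdated states raise its two-receiver sum-rate pre-log from $1$ to $4/3$, which meets this outer bound. Their result and its refinements \cite{kce,vma,ykgy} assume that each receiver knows \emph{both} states. This assumption is known to be demanding \cite{chenelia}, and the model of \cite{awk} does not make it. In that model even the erasure BC with output feedback is unsolved \cite[Remark~1]{awk}. An echo tells the receivers nothing, so anything one receiver is to learn about the other state must cross the BC itself. If the states change at every channel use, forwarding them consumes the whole gain of the scheme in \cite{mat}. To our knowledge, it was open whether the pre-log is then $1$, $4/3$, or in between.

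This paper shows that it is strictly in between, for two single-antenna receivers and i.i.d.\ Rayleigh fading. We give a code with pre-log $8/7$ that uses only a noisy radar echo and never forwards a state. We also prove that no code exceeds $16/13$, even with perfect feedback of all states and outputs. On a finite-field version of the channel the upper bound improves to $6/5$. We do not close the remaining gaps.

Both proofs borrow ideas from other areas. The code sends fresh symbols followed by update information, as in \cite{sw}. Its update is a randomized encoding of the kind used in private simultaneous messages protocols \cite{fkn,ik}, and it recovers its overhead in the spirit of bits-back coding \cite{fh}. The converse counts four-cycles among the observation sequences of a code. It uses conditionally independent copies \cite{zy}, entropy counts of subgraphs \cite{kr}, and the small probability that two inputs give the same output \cite{dj}. Related counting appears in lower bounds for private simultaneous messages \cite{fkn,ahms}.

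Section~\ref{sec:model} describes the model. Section~\ref{sec:ff} treats the finite-field BC, where both ideas are simplest, and Section~\ref{sec:gauss} treats the Gaussian BC. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the state-dependent memoryless BC of \cite{awk}. The state pairs $(S_{1,i},S_{2,i})$ are i.i.d. At time $i$, the input $X_i$ and the states produce outputs $Y_{1,i},Y_{2,i}$ and a feedback signal $Z_i$ through a fixed law $P_{Y_1Y_2Z|S_1S_2X}$. A code of blocklength $n$ has
\begin{enumerate}
\item independent uniform messages $W_k$ with $2^{nR_k}$ values, $k=1,2$;
\item inputs $X_i=\phi_i(W_1,W_2,Z^{i-1})$;
\item decoders $\hat W_k=g_k(S_k^n,Y_k^n)$;
\item state estimates $\hat S_k^n=h_k(X^n,Z^n)$ at the transmitter.
\end{enumerate}
A tuple $(R_1,R_2,D_1,D_2)$ is achievable if, along a sequence of codes, the error probability vanishes and the limit superior of $\frac1n\sum_i\EE[d_k(S_{k,i},\hat S_{k,i})]$ is at most $D_k$ for $k=1,2$. Let $C_\Sigma(D_1,D_2)$ be the largest $R_1+R_2$ in the closure of the achievable tuples, and let $C_\Sigma$ be the same quantity without distortion constraints. Logarithms are to base $2$.

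Our upper bounds hold for \emph{arbitrary feedback}. This means that $Z_i$ may be any randomized function of the input, states and outputs at time $i$, including $Z=(S_1,S_2,Y_1,Y_2)$.

The outer bound proved in \cite[Appendix~A]{awk} requires
\begin{equation}\label{eq:old}
R_1\le I(U;Y_1|S_1),\quad R_2\le I(X;Y_1,Y_2|S_1,S_2,U)
\end{equation}
for some auxiliary $U$, together with the same constraints with the receivers exchanged. On the channels below, \eqref{eq:old} does not change when both receivers are given both states. It therefore cannot exclude the pre-log $4/3$ of \cite{mat}.

\section{Finite-Field BCs}\label{sec:ff}

Let $S_1,S_2$ be independent and uniform on the field $\FF_q$. The input is $X=(\alpha,\beta)\in\FF_q^2$, and
\begin{equation}\label{eq:ff}
Y_k=\alpha+\beta S_k,\qquad k=1,2.
\end{equation}
Thus the transmitter sends a \emph{line} in the plane, and Receiver~$k$ sees a random \emph{point} $p_k=(S_k,Y_k)$ on it. Two distinct lines share at most one point.

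\begin{theorem}\label{thm:ff}
Consider the BC \eqref{eq:ff} with $q\ge4$. With feedback $Z=(S_1,S_2)$ and Hamming distortion,
\begin{equation}\label{eq:fflow}
C_\Sigma(0,0)\ge \tfrac87\log q-2 .
\end{equation}
With arbitrary feedback,
\begin{equation}\label{eq:ffup}
C_\Sigma\le \tfrac65\log q+O(\log\log q).
\end{equation}
\end{theorem}

Two baselines are worth noting. If the feedback is used only for sensing, the receivers are statistically identical and the sum-rate is at most $\log q$. The scheme of \cite{mat} delivers four symbols in three channel uses, but each receiver needs one state of the other. Broadcasting the sum of these two states takes a fourth use, which brings the sum-rate back to $\log q$.

\subsection{Eight Symbols in Seven Channel Uses}\label{sec:code}

\begin{IEEEproof}[Proof of \eqref{eq:fflow}]
Let $U_k\in\FF_q^4$ be intended for Receiver~$k$, and write
\begin{equation}
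U_1+U_2=(t_1,v_1,t_2,v_2).
\end{equation}
In the first channel use, send the line through $(t_1,v_1)$ and $(t_2,v_2)$. After learning the states, compute
\begin{equation}
\lambda_m=\frac{t_m-S_2}{S_1-S_2},\qquad m=1,2.
\end{equation}
All four points are collinear, so
\begin{equation}\label{eq:affine}
\lambda_mp_1+(1-\lambda_m)p_2=(t_m,v_m),\qquad m=1,2.
\end{equation}
An input $(\alpha,0)$ delivers $\alpha$ to both receivers. Use six such inputs to broadcast $\lambda_1,\lambda_2$ and
\begin{equation}
Q=U_1-(\lambda_1p_1,\lambda_2p_1)\in\FF_q^4 .
\end{equation}
By \eqref{eq:affine}, the receivers can compute
\begin{subequations}\label{eq:dec}
\begin{align}
U_1&=Q+(\lambda_1p_1,\lambda_2p_1),\\
U_2&=\big((1-\lambda_1)p_2,(1-\lambda_2)p_2\big)-Q,
\end{align}
\end{subequations}
each from its own point.

The procedure fails only if $t_1=t_2$ or $S_1=S_2$, in which case arbitrary symbols are sent. Now repeat it, taking the symbols $U_k$ from independent random codebooks with i.i.d.\ uniform entries. Each receiver then sees a memoryless channel with symbol error probability at most $2/q$. By Fano's inequality its mutual information is at least $4(1-2/q)\log q-1$. Adding the two rates and dividing by $7$ gives \eqref{eq:fflow}. The transmitter learns the states exactly.
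\end{IEEEproof}

Apart from the failure events, $(\lambda_1,\lambda_2,Q)$ is independent of $(p_1,p_2)$, so it reveals neither state. The two uses spent on $\lambda_1,\lambda_2$ are not wasted, because they convey the message-dependent abscissas $t_1,t_2$.

\begin{remark}
If the states stay constant for $T$ uses, take $v_1,v_2\in\FF_q^T$. The same steps deliver $4T+4$ symbols in $3T+4$ uses. The scheme of \cite{mat} with state forwarding delivers $4T$ symbols in $3T+1$ uses, a smaller ratio for every $T$. Our upper bounds cover only $T=1$.
\end{remark}

\subsection{The Converse}

The proof of \eqref{eq:ffup} is in Appendix~\ref{app:ff}. Its idea is as follows. Call $(A,B,A',B')$ a \emph{four-cycle} if $A,A'$ are observation sequences of Receiver~1, $B,B'$ are observation sequences of Receiver~2, and all four cross pairs can occur under the code. A code with a large sum-rate has many four-cycles.

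On the other hand, a four-cycle has a short description. Given the four decoded messages and the past, every next point lies on two known lines. It is therefore determined unless these lines coincide. So the lines must often coincide, which means that a receiver can often predict the input. We show that such channel uses give no multiplexing gain. If both receivers knew both states, all four sequences would share their states and the count would give nothing new.

\section{Gaussian BCs}\label{sec:gauss}

The transmitter has $M\ge2$ antennas and obeys $\frac1n\sum_i\EE\|X_i\|^2\le P$. The outputs are
\begin{equation}\label{eq:g}
Y_k=S_k^\T X+N_k,\qquad k=1,2,
\end{equation}
where $S_k\sim\mathcal{CN}(0,I_M)$ and $N_k\sim\mathcal{CN}(0,1)$ are all independent and are redrawn at every channel use.

\subsection{A Lower Bound with a Radar Echo}

Let the feedback be the monostatic echo $Z=(Z_1,Z_2)$, where
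\begin{equation}\label{eq:echo}
Z_k=S_kS_k^\T X+N_k' .
\end{equation}
The noises $N'_k\sim\mathcal{CN}(0,\sigma^2I_M)$ are independent of everything else, and $\sigma$ is fixed. Assume that the distortion measures on $\CC^M\times\CC^M$ are unitarily invariant, meaning $d_k(\Theta s,\Theta\hat s)=d_k(s,\hat s)$ for all unitary $\Theta$. An example is $\min_{|c|=1}\|s-c\hat s\|^2$. Let $D_k^{\rm rad}(P)$ be the infimum distortion of a pure radar that always sends $\sqrt P e_1$, where $e_1$ is the first unit vector.

\begin{theorem}\label{thm:ach}
Consider the BC \eqref{eq:g} with the echo \eqref{eq:echo} and unitarily invariant distortion measures. Fix $\delta\in(0,1)$ and let $D_k=D_k^{\rm rad}((1-\delta)P)$. Then
\begin{equation}
C_\Sigma(D_1,D_2)\ge\big(\tfrac87-o(1)\big)\log P,\qquad P\to\infty .
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:ach}. \end{IEEEproof}

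\subsection{An Upper Bound for Arbitrary Feedback}

\begin{theorem}\label{thm:conv}
For the BC \eqref{eq:g} with arbitrary feedback and $P\ge16$,
\begin{equation}
C_\Sigma\le\tfrac{16}{13}\log P+c_M\sqrt{\log P},
\end{equation}
where $c_M$ depends only on $M$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:conv}. \end{IEEEproof}

\begin{remark}
The proof of Theorem~\ref{thm:conv} uses only that $(S_1,S_2,N_1,N_2)$ is i.i.d.\ over time, with a bounded density and finite second moments. The theorem holds for every such law, with a constant that depends on the law.
\end{remark}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:ach}, every limit point of $C_\Sigma(D_1,D_2)/\log P$ as $P\to\infty$ lies in $[8/7,16/13]$.
\end{corollary}

Table~\ref{tab} compares the bounds. A passive echo yields a multiplexing gain, at the price of an arbitrarily small fraction of the sensing power. However, no feedback to the transmitter can make up for the receivers' ignorance of each other's states.

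\begin{table}[t]
\caption{Sum-rate pre-logs when each receiver knows only its own state}
\label{tab}
\centering
\begin{tabular}{l|cc}
 & Finite field & Gaussian\\ \hline
Feedback used only for sensing & $1$ & $1$\\
Achievable (this paper) & $8/7$ & $8/7$\\
Upper bound (this paper) & $6/5$ & $16/13$\\
Outer bound \eqref{eq:old} & $4/3$ & $4/3$
\end{tabular}
\end{table}

\section{Conclusion}

We studied two-receiver BCs with i.i.d.\ fading in which each receiver knows only its own state. For the multi-antenna Rayleigh BC, a radar echo raises the pre-log from $1$ to at least $8/7$, while no feedback raises it above $16/13$. For the finite-field BC with state feedback, the pre-log lies between $8/7$ and $6/5$. The exact values remain open, as does a converse below $4/3$ for states that stay constant over several channel uses.

\appendices

\section{Proof of the Upper Bound in Theorem~\ref{thm:ff}}\label{app:ff}

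Both converses bound entropies by describing variables one at a time. If the variables already described confine the next one to $N$ values, where $N$ may be random, then its conditional entropy is at most $\EE\log N$. We call this its \emph{cost}. A \emph{copy of $B$ given $A$} is a variable with the same conditional law given $A$ as $B$, generated from $A$ and fresh randomness.

Put $L=\log q$ and $r=(R_1+R_2)/L$, and take a code with error probability at most $1/2$. The feedback can be generated from the input, the states, the outputs and independent seeds. Fix the seeds so that the error probability stays at most $1/2$.

Let $a=(a_1,\dots,a_n)$ and $b=(b_1,\dots,b_n)$ denote the point sequences of Receivers~1 and~2. Let $\Ec$ be the set of pairs $(a,b)$ that occur in a correctly decoded transmission. Such a pair determines the messages, the states and the inputs $x_i(a,b)$. Hence $|\Ec|\ge\frac12q^{n(2+r)}$. Moreover, $a_i$ and $b_i$ lie on the line $x_i(a,b)$, and
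\begin{equation}\label{eq:causal}
x_i(a,b)\text{ is a function of }\big(g_1(a),g_2(b),a^{i-1},b^{i-1}\big).
\end{equation}

\subsection{Removing Predictable Inputs}

A \emph{schedule} for $\Fc\subseteq\Ec$ is an ordered list of distinct coordinates of $a$ and $b$ with the following property on $\Fc$. If $b_i$ is listed, then $x_i$ is a function of $a$ and the coordinates listed earlier. If $a_i$ is listed, then $x_i$ is a function of $b$ and the coordinates listed earlier.

Choose $\Fc$ and a schedule of length $\ell$ that maximize $|\Fc|L^\ell$. The empty schedule for $\Ec$ is admissible and $\ell\le2n$, so $|\Fc|\ge|\Ec|L^{-2n}$. Let $(A,B)$ be uniform on $\Fc$, and let $V$ collect its listed coordinates. Let $\Jc_1$ and $\Jc_2$ be the sets of indices listed for $a$ and for $b$. For every function $\psi$,
\begin{subequations}\label{eq:max}
\begin{align}
\Pr[x_i(A,B)=\psi(A,V)]&\le1/L,&& i\notin\Jc_2,\label{eq:maxa}\\
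\Pr[x_i(A,B)=\psi(B,V)]&\le1/L,&& i\notin\Jc_1.\label{eq:maxb}
\end{align}
\end{subequations}
Otherwise we could restrict $\Fc$ to the event in question and extend the schedule, which would increase $|\Fc|L^\ell$. By averaging, \eqref{eq:max} also holds when $\psi$ uses fresh randomness.

Put $\nu_k=|\Jc_k|/n$, $\nu_{12}=|\Jc_1\cap\Jc_2|/n$, and
\begin{equation}
f=1-\nu_1-\nu_2+\nu_{12},
\end{equation}
the fraction of indices in neither set. In the rest of this appendix, entropies are in units of $nL$ bits, and $\lesssim$ and $\gtrsim$ hide additive terms $O(L^{-1}\log L)$. Given $A$, the listed points of $B$, taken in order, lie on known lines, and vice versa. Therefore
\begin{subequations}\label{eq:basic}
\begin{gather}
H(A,B)\gtrsim2+r,\\
H(A,V)\le2+\nu_2,\qquad H(B,V)\le2+\nu_1 .
\end{gather}
\end{subequations}

\subsection{Only Unpredictable Inputs Give a Gain}

Let $(\tilde A,\tilde B)$ be a copy of $(A,B)$ given $V$. Describe $A$, then the points of $\tilde A$ outside $\Jc_1$, and then the listed points of $B$ in order.

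When $B_i=\tilde B_i$ is described, both $x_i(A,B)$ and $x_i(\tilde A,\tilde B)$ are known. The point lies on both lines, so it costs $L$ bits if they coincide and nothing otherwise. For $i\notin\Jc_1$ they coincide with probability at most $1/L$, by \eqref{eq:maxb}. Thus
\begin{equation}
H(V)+2H(A|V)=H(A,\tilde A,V)\lesssim4-2\nu_1+\nu_{12}.
\end{equation}
Averaging this with the symmetric bound gives
\begin{equation}\label{eq:three}
H(V)+H(A|V)+H(B|V)\lesssim3+f .
\end{equation}
The left side is at least $H(A,B)$, so
\begin{equation}\label{eq:ff1}
r\lesssim1+f .
\end{equation}

\subsection{Counting Four-Cycles}

Let $B'$ be a copy of $B$ given $(A,V)$, and let $A'$ be a copy of $A$ given $(B,B',V)$. Then $(A',B,B',V)$ has the law of $(A,B,B',V)$. All four cross pairs are uniform on $\Fc$ and have the same listed coordinates $V$. Put $G=H(A|B,B',V)$. Then
\begin{subequations}\label{eq:ids}
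\begin{align}
H(A,B,B')&=2H(A,B)-H(A,V),\\
H(A,A',B,B')&=H(A,B,B')+G,\\
G&\ge H(A,B,B')-H(V)-2H(B|V).
\end{align}
\end{subequations}
Define the events
\begin{align*}
E_i&=\{x_i(A,B)=x_i(A',B)\},\\
E_i'&=\{x_i(A,B')=x_i(A',B')\},
\end{align*}
and let
\begin{equation}
\mu=\frac1n\sum_{i\notin\Jc_1}\Pr[E_i]+\frac1n\sum_{i\notin\Jc_1\cup\Jc_2}\Pr[E_i'].
\end{equation}

First describe the four decoded messages, at cost $2r$, and then the points in time order. By \eqref{eq:causal}, the four lines at time $i$ are known from what precedes. Each point lies on two of them, and it costs $L$ bits only if these two coincide. Recall that $A_i'=A_i$ on $\Jc_1$ and $B_i'=B_i$ on $\Jc_2$. The costs are as follows.
\begin{itemize}
\item The pair $(A_i,A_i')$ costs at most $L$ bits on $\Jc_1\cap\Jc_2$ and at most $2L$ bits on $\Jc_2\setminus\Jc_1$. Outside $\Jc_2$ it costs at most $2$ bits, by \eqref{eq:maxa}.
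\item The pair $(B_i,B_i')$ costs at most $L$ bits on $\Jc_1\cap\Jc_2$ and at most $2L$ bits on $\Jc_1\setminus\Jc_2$. Outside $\Jc_1$ its total cost is at most $nL\mu$ bits.
\end{itemize}
Hence
\begin{equation}\label{eq:c1}
H(A,B,B')+G\lesssim2r+2(1-f)+\mu .
\end{equation}

Next, $G=H(A'|A,B,B')$, and only the points $A_i'$ with $i\notin\Jc_1$ need a description. Spend two bits to say which of $E_i,E_i'$ occur. Under $E_i$ the point lies on the known line $x_i(A,B)$, and under $E_i'$ it lies on the known line $x_i(A,B')$. For $i\notin\Jc_2$, these two lines coincide with probability at most $1/L$. Thus
\begin{equation}\label{eq:c2}
G\lesssim2(1-\nu_1)-\mu .
\end{equation}
Adding \eqref{eq:c1} and \eqref{eq:c2} eliminates $\mu$:
\begin{equation}
H(A,B,B')+2G\lesssim2r+4-2f-2\nu_1 .
\end{equation}
By \eqref{eq:ids}, \eqref{eq:basic} and \eqref{eq:three}, the left side is at least
\begin{align}
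&6H(A,B)-H(A,V)-2H(B,V)\nonumber\\
&\quad-2\big[H(V)+H(A|V)+H(B|V)\big]\nonumber\\
&\gtrsim6r-\nu_2-2\nu_1-2f .
\end{align}
Therefore $4r\lesssim4+\nu_2\le5-f$. Adding \eqref{eq:ff1} gives $5r\lesssim6$, which is \eqref{eq:ffup}.

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Put $L=\log P$ and let $\GI$ denote the Gaussian integers. We write $\tilde O(\cdot)$ for bounds that hold up to a fixed power of $L$, with constants depending on $M,\delta,\sigma$. Choose $\kappa\in(0,1/2)$ with $(1-2\kappa)^2=1-\delta$. Every input has the form
\begin{equation}
X=\sqrt P\big((1-\kappa)e_1+\kappa\,\xi\big),\qquad\|\xi\|\le1,
\end{equation}
where $\xi$ is supported on the first two antennas. Then $(1-\delta)P\le\|X\|^2\le P$. Each receiver subtracts the known contribution of the term $(1-\kappa)e_1$.

\subsection{Sensing}

Estimate $S_{k,i}$ from $(X_i,Z_i)$ alone. By unitary invariance, the best distortion for the input $x$ equals that for $\|x\|e_1$. The echo of $\sqrt{(1-\delta)P}\,e_1$ can be simulated from the echo of $\|x\|e_1$ by scaling and adding noise. Hence the distortions $D_k^{\rm rad}((1-\delta)P)$ are achieved.

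\subsection{Communication}

Let $J=\lfloor\sqrt P/L^c\rfloor$ for a constant $c$ fixed below, and take symbols $U_1,U_2\in(J^{-1}\GI/\GI)^4$. Represent each coordinate of $U_1+U_2$ in the unit square $[0,1)+\mathrm j[0,1)$, and set
\begin{equation}
(t_1,v_1,t_2,v_2)=(U_1+U_2)+(0,0,2,0).
\end{equation}
Then $|t_1-t_2|\ge1$. The line $v=\alpha+\beta t$ through $(t_1,v_1)$ and $(t_2,v_2)$ therefore has $\|(\alpha,\beta)\|\le4$. Send $\xi=(\alpha,\beta,0,\dots,0)/4$.

In this appendix, $S_k^{(m)}$ and $Z_k^{(m)}$ denote antenna components. Put $s_k=S_k^{(2)}/S_k^{(1)}$. After scaling its output, Receiver~$k$ holds
\begin{equation}
p_k=\Big(s_k,\ \alpha+\beta s_k+\frac{4N_k}{\kappa\sqrt P\,S_k^{(1)}}\Big).
\end{equation}
From the echo, the transmitter computes $\hat s_k=Z_k^{(2)}/Z_k^{(1)}$ and $\hat p_k=(\hat s_k,\alpha+\beta\hat s_k)$.

Call the channel use \emph{good} if all states and noises have norm at most $L$, and if $|S_k^{(1)}|$, $|S_k^\T X|/\sqrt P$ and $|s_1-s_2|$ are all at least $1/L$. This event has probability $1-o(1)$, uniformly in $X$. On it, $p_k=\tilde O(1)$ and $\hat p_k=p_k+\tilde O(P^{-1/2})$.

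The transmitter rounds $(t_m-\hat s_2)/(\hat s_1-\hat s_2)$ to the grid $\lceil\sqrt P\rceil^{-1}\GI$ and calls the result $\lambda_m$. In a good use $\lambda_m=\tilde O(1)$, and values beyond this bound are replaced by $0$. It also rounds $U_1-(\lambda_1\hat p_1,\lambda_2\hat p_1)$ to the same grid and reduces it modulo $\GI^4$, which gives $Q$. The update $(\lambda_1,\lambda_2,Q)$ takes $6L+O(\log L)$ bits.

In a good use, \eqref{eq:affine} holds up to $\tilde O(P^{-1/2})$. So \eqref{eq:dec} holds modulo $\GI^4$ up to $\tilde O(P^{-1/2})$. For $c$ large enough this error is below $1/(2J)$, and rounding recovers $U_k$.

Perform $n$ such uses, with symbols from independent i.i.d.\ uniform codebooks. Then broadcast the $n$ updates with a channel code in which $\xi$ uses only the first antenna. With that entry uniform on the unit disk, both receivers decode at rate $L-O(1)$. The total number of channel uses is thus $(7+o(1))n$. By Fano's inequality, each receiver obtains $(1-o(1))\log J^8-1=(4-o(1))L$ bits per symbol $U_k$. The sum-rate is $(8/7-o(1))L$.

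\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Put $L=\log P$ and $R=R_1+R_2$, and take a code with error probability at most $1/4$. Constants depend only on $M$. We use costs and copies as in Appendix~\ref{app:ff}. Now $a_i=(s_{1,i},y_{1,i})$ and $b_i=(s_{2,i},y_{2,i})$ lie in $\CC^{M+1}$.

\subsection{Reduction to Counting}

Let $T_i$ be the least positive integer that bounds $\|S_{1,i}\|$, $\|S_{2,i}\|$, $|N_{1,i}|$, $|N_{2,i}|$ and $\|X_i\|/\sqrt P$. Then $\EE\sum_iT_i^2=O(n)$. By Markov's inequality, for a suitable constant $c$, the event that decoding is correct and $\sum_iT_i^2\le cn$ has probability at least $1/2$. Fix the feedback seeds so that this remains true.

There are $2^{O(n)}$ positive integer sequences with $\sum_it_i^2\le cn$. So for one of them, the event that decoding is correct and $T^n=t^n$ has probability $2^{-O(n)}$. Fix this $t^n$. By concavity, $\sum_i\log t_i=O(n)$.

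Let $\Gc$ be the set of pairs $(a,b)$ arising in this event. On $\Gc$ the inputs $x_i(a,b)$ are defined and satisfy \eqref{eq:causal}. Given the messages, the observations have density at most $1$, and different message pairs contribute disjoint parts of $\Gc$. Hence $\operatorname{vol}(\Gc)\ge2^{nR-O(n)}$.

Consider the lattice with state coordinates in $P^{-1/2}\GI$ and output coordinates in $\GI$. Its cells have volume $P^{-2Mn}$. By averaging over translates, some translate meets $\Gc$ in a finite set $\Ec$ with
\begin{equation}\label{eq:E}
\log|\Ec|\ge n(R+2ML)-O(n).
\end{equation}
We call the points of this translate \emph{grid points}.

From now on, an $O(\cdot)$ that refers to time $i$ may hide a factor polynomial in $t_i$. Such factors add only $O(n)$ bits to any description. With this convention, on $\Ec$ we have $\|x_i\|=O(\sqrt P)$, and both observations $(s,y)$ at time $i$ satisfy $\|s\|=O(1)$ and $|y-s^\T x_i|=O(1)$.

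\begin{lemma}\label{lem:slab}
(a) Let $z\ne0$, $\theta\le1$ and $\epsilon=O(\theta)$. A translate of $\epsilon\GI^M$ has $O(\theta^2\epsilon^{-2M})$ points with $\|s\|=O(1)$ and $|s^\T z|=O(\theta\|z\|)$.

(b) Let $1\le\rho\le\rho'$ and $\|x-x'\|=O(\sqrt P)$. The number of grid points $(s,y)$ with $\|s\|=O(1)$, $|y-s^\T x|=O(\rho)$ and $|y-s^\T x'|=O(\rho')$ is
\begin{equation}\label{eq:count}
O\!\left(\frac{P^M\rho^2\rho'^2}{\max\{\rho',\|x-x'\|\}^2}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
In (a), the cubes of side $\epsilon$ centered at these points are disjoint. Each has volume $\epsilon^{2M}$, and they all lie in a slab of volume $O(\theta^2)$.

In (b), if $\|x-x'\|\le\rho'$ there are $O(P^M)$ choices of $s$. Otherwise apply (a) with $z=x-x'$, $\theta=\rho'/\|z\|$ and $\epsilon=P^{-1/2}$. For each $s$ there are $O(\rho^2)$ choices of $y$.
\end{IEEEproof}

Write $\Delta(x,x')=\log\max\{1,\|x-x'\|^2\}$. By \eqref{eq:count}, and up to $O(\log 2t_i)$ bits:
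\begin{itemize}
\item an observation whose input is within $O(\rho)$ of a known vector, $\rho\ge1$, costs $ML+\log\rho^2$;
\item an observation that arises under two known inputs $x,x'$ costs $ML-\Delta(x,x')$.
\end{itemize}

\subsection{Removing Predictable Inputs}

Let $\eta=L^{-1/2}$. Consider nonempty sets $\Fc\subseteq\Ec$, radii $\rho_{k,i}\ge1$, and functions $\hat x_{k,i}$ such that on $\Fc$
\begin{subequations}\label{eq:pred}
\begin{align}
\|x_i(a,b)-\hat x_{1,i}(a)\|&\le\rho_{1,i},\\
\|x_i(a,b)-\hat x_{2,i}(b)\|&\le\rho_{2,i}.
\end{align}
\end{subequations}
Choose them to maximize $|\Fc|\prod_{k,i}\rho_{k,i}^{-2\eta}$. A maximizer exists, since there are finitely many $\Fc$ and smallest enclosing balls exist. The choice $\hat x_{k,i}=0$ with radius $t_i\sqrt P$ is always admissible. Hence $\rho_{k,i}\le t_i\sqrt P$ and $\log|\Fc|\ge\log|\Ec|-O(n\sqrt L)$.

Put $u_{k,i}=\log\rho_{k,i}^2$ and $u_k=\frac1n\sum_iu_{k,i}$, and let
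\begin{equation}
f=\frac1n\sum_i\min_ku_{k,i},\qquad F=\frac1n\sum_i\max_ku_{k,i}.
\end{equation}
Then $u_1+u_2=f+F$.

Let $(A,B)$ be uniform on $\Fc$, and let $B'$ be a copy of $B$ given $A$. For every function $\psi$ and every $w\in[0,u_{1,i}]$,
\begin{equation}
\Pr\big[\Delta(x_i(A,B),\psi(A))\le u_{1,i}-w\big]\le2^{-\eta w}.
\end{equation}
Otherwise, restricting $\Fc$ to this event and replacing $\rho_{1,i}^2$ by $\rho_{1,i}^22^{-w}$ would increase the objective. The vector $x_i(A,B')$ is a function of $A$ and fresh randomness. Integrating over $w$ therefore gives
\begin{equation}\label{eq:far}
\EE\,\Delta\big(x_i(A,B),x_i(A,B')\big)\ge u_{1,i}-\sqrt L/\ln2 .
\end{equation}

In the rest of this appendix, entropies are divided by $n$, and $\lesssim$ and $\gtrsim$ hide additive terms $O(\sqrt L)$. Each observation has $O(P^{M+1})$ possible values. With \eqref{eq:E} this gives
\begin{subequations}\label{eq:gbasic}
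\begin{gather}
H(A,B)\gtrsim R+2ML,\qquad H(A)\lesssim(M+1)L,\\
H(A,B,B')=2H(A,B)-H(A)\gtrsim2R+(3M-1)L.\label{eq:path}
\end{gather}
\end{subequations}
We now derive three inequalities between $R$, $f$ and $F$.

\subsection{Counting Paths}

Describe $g_1(A),g_2(B),g_2(B')$, and then the observations in time order. By \eqref{eq:causal}, the inputs $x_i(A,B)$ and $x_i(A,B')$ are known at time $i$. The observation $A_i$ arises under both of them, while $B_i$ and $B_i'$ cost $ML$ each. By \eqref{eq:far},
\begin{equation}
H(A,B,B')\lesssim R_1+2R_2+3ML-u_1 .
\end{equation}
Comparing with \eqref{eq:path} gives $R_1\lesssim L-u_1$. Adding the symmetric bound yields
\begin{equation}\label{eq:I}
R\lesssim2L-f-F .
\end{equation}

\subsection{Counting Four-Cycles}

Let $A'$ be a copy of $A$ given $(B,B')$, and put $G=H(A|B,B')$. Then $(A',B,B')$ has the law of $(A,B,B')$, so all four cross pairs lie in $\Fc$ and \eqref{eq:far} also holds for $A'$. Define
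\begin{align*}
\Delta_i&=\Delta\big(x_i(A,B),x_i(A',B)\big),\\
\Delta_i'&=\Delta\big(x_i(A,B'),x_i(A',B')\big),
\end{align*}
and $\mu=\frac1n\sum_i\EE[\Delta_i+\Delta_i']$.

Describe the four messages, and then the observations in time order. Each observation arises under two known inputs. Since $H(A,A',B,B')=H(A,B,B')+G$,
\begin{equation}\label{eq:g1}
H(A,B,B')+G\lesssim2R+4ML-2u_1-\mu .
\end{equation}

Next, $G=H(A'|A,B,B')$. At time $i$, first describe $\lceil\Delta_i\rceil$ and $\lceil\Delta_i'\rceil$, at a cost of $O(\log L+\log t_i)$ bits. The observation $A_i'=(s,y)$ satisfies
\begin{align*}
|y-s^\T x_i(A,B)|&=O(2^{\Delta_i/2}),\\
|y-s^\T x_i(A,B')|&=O(2^{\Delta_i'/2}).
\end{align*}
By \eqref{eq:count} it costs at most $ML+\Delta_i+\Delta_i'-\Delta(x_i(A,B),x_i(A,B'))$, up to $O(\log2t_i)$ bits. With \eqref{eq:far},
\begin{equation}\label{eq:g2}
G\lesssim ML+\mu-u_1 .
\end{equation}

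By \eqref{eq:pred}, the input $x_i(A,B')$ is within $2\rho_{1,i}+\rho_{2,i}$ of $\hat x_{2,i}(B)$. Describing $B$ and then $B'$ thus gives
\begin{equation}\label{eq:g3}
H(B,B')\lesssim(2M+1)L+F .
\end{equation}
Add \eqref{eq:g1} and \eqref{eq:g2}, and substitute $G=H(A,B,B')-H(B,B')$:
\begin{equation}
3H(A,B,B')-2H(B,B')\lesssim2R+5ML-3u_1 .
\end{equation}
With \eqref{eq:path} and \eqref{eq:g3}, this becomes $4R\lesssim5L+2F-3u_1$. Adding the symmetric bound yields
\begin{equation}\label{eq:II}
8R\lesssim10L+F-3f .
\end{equation}

\subsection{Only Unpredictable Inputs Give a Gain}

Let $\rho_i^-$ and $\rho_i^+$ be the smaller and the larger of $\rho_{1,i},\rho_{2,i}$. Put $\epsilon_i=\rho_i^-/\rho_i^+$, so that $\epsilon_i\ge1/(t_i\sqrt P)$. Let $c_i$ be $x_i(A,B)$ rounded to $\rho_i^+\GI^M$. By \eqref{eq:pred}, $c_i$ has $O(1)$ possible values given $A$, and likewise given $B$.

Let $(s,y)$ be the time-$i$ observation of the receiver with the larger radius, taking Receiver~2 in a tie. Define $V_i=(c_i,\bar s_i,\bar y_i)$, where $\bar s_i$ is $s$ rounded to $\epsilon_i\GI^M$, and $\bar y_i$ is $y-s^\T c_i$ rounded to $\rho_i^-\GI$. Let $V=(V_1,\dots,V_n)$, and let $(\tilde A,\tilde B)$ be a copy of $(A,B)$ given $V$. Then
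\begin{align}
2H(A,B)&\le2H(V)+2H(A|V)+2H(B|V)\nonumber\\
&=H(V,A,\tilde A)+H(V,B,\tilde B).\label{eq:two}
\end{align}

To bound $H(V,A,\tilde A)$, describe $A$, then all $c_i$, then $\tilde A$, and finally the rest of $V$. There are two kinds of indices.

\emph{Case 1: $V_i$ is built from $A_i$.} Here $\rho_i^-=\rho_{2,i}$, and $V_i$ is known from $(A_i,c_i)$. The observation $\tilde A_i$ gives the same $V_i$. So its state is within $O(\epsilon_i)$ of $\bar s_i$, and given that state its output is known to within $O(\rho_i^-)$. This leaves
\begin{equation}\label{eq:case1}
O\big((\epsilon_i^2P)^M(\rho_i^-)^2\big)
\end{equation}
possibilities.

\emph{Case 2: $V_i$ is built from $B_i$.} Here $\rho_i^-=\rho_{1,i}$. Put
\begin{equation}
z_i=\hat x_{1,i}(A)-\hat x_{1,i}(\tilde A),\qquad\tau_i=\max\{\rho_i^-,\|z_i\|\}.
\end{equation}
Both predictors are within $O(\rho_i^+)$ of $c_i$, so $\tau_i=O(\rho_i^+)$. Describe $\tau_i$ to within a factor of $2$, at a cost of $O(\log L+\log t_i)$ bits. The input $x_i(\tilde A,\tilde B)$ is within $2\tau_i$ of $\hat x_{1,i}(A)$. So $\tilde A_i$ has $O(P^M\tau_i^2)$ possible values.

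Once all of $\tilde A$ is described, $z_i$ is known. By \eqref{eq:pred} and $\epsilon_i\rho_i^+=\rho_i^-$,
\begin{equation}
\bar y_i=\bar s_i^\T\big(\hat x_{1,i}(A)-c_i\big)+O(\rho_i^-),
\end{equation}
and the same holds with $\tilde A$ in place of $A$. Subtracting gives $|\bar s_i^\T z_i|=O(\rho_i^-)$. Apply Lemma~\ref{lem:slab}(a) with $\theta=\rho_i^-/\tau_i$ and $\epsilon=\epsilon_i$; if $\tau_i=\rho_i^-$, simply count all lattice points of norm $O(1)$. Thus $\bar s_i$ has $O(\epsilon_i^{-2M}(\rho_i^-/\tau_i)^2)$ possible values, and then $\bar y_i$ has $O(1)$. The factor $\tau_i^2$ cancels, and the two steps together leave
\begin{equation}\label{eq:case2}
O\big(P^M\epsilon_i^{-2M}(\rho_i^-)^2\big)
\end{equation}
possibilities.

Up to the hidden factors, both \eqref{eq:case1} and \eqref{eq:case2} have logarithm $ML+M(u_{2,i}-u_{1,i})+\min_ku_{k,i}$. Hence
\begin{equation}
H(V,A,\tilde A)\lesssim(2M+1)L+M(u_2-u_1)+f .
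\end{equation}
The same argument bounds $H(V,B,\tilde B)$ with $u_1$ and $u_2$ exchanged. By \eqref{eq:two} and \eqref{eq:gbasic},
\begin{equation}\label{eq:III}
R\lesssim L+f .
\end{equation}

Finally, add \eqref{eq:I}, \eqref{eq:II} and four times \eqref{eq:III}. The terms in $f$ and $F$ cancel, leaving $13R\lesssim16L$. This proves Theorem~\ref{thm:conv}.

\end{document}
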